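# Half a Bit per Stimulus Dimension: The Limit of the Posterior-Coding Information Gap under Gaussian Sensory Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether sensory populations represent likelihoods or posteriors can be tested by changing the stimulus prior and comparing two decoders. Kuo and Walker (2026) proposed designing such experiments to maximize the decoders' difference in cross-entropy, the *information gap*. They found this gap to be small for posterior codes, but searched only a few families of two-context designs. Here we determine how much any design can achieve. For a $d$-dimensional stimulus observed in additive Gaussian noise, the gap of an exact posterior code is at most $d/2$ bits, for any number of contexts and any priors. Its supremum is $d/2-\log_2 d+O(1)$ bits, which priors on random finite stimulus sets reach up to the constant. With Gaussian priors the supremum is an explicit constant, about $0.163$ bit per dimension, and discrete priors exceed it in every dimension. The half-bit ceiling degrades continuously with the error in reading out the posterior mean. It does depend on the noise model: with a specially constructed model and $K$ contexts, the posterior-coding gap is $(1-o(1))\log_2K$ bits while the likelihood-coding gap tends to zero.

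## 1 Introduction and related work

A Bayesian observer combines sensory evidence with prior knowledge, and theories of neural coding disagree about where this happens. Under the **likelihood coding hypothesis**, an early sensory population represents the evidence alone (Ma et al., 2006; Walker et al., 2020). Under the **posterior coding hypothesis**, its activity already includes the prior (Hoyer & Hyvärinen, 2002).

Kuo and Walker (2026) turned this disagreement into a design problem. A subject views stimuli in two contexts with different priors, and the experimenter trains a likelihood decoder and a posterior decoder on the responses. The advantage of the decoder that matches the code is the **information gap**. With Gaussian sensory noise, they found the posterior-coding gap to be up to an order of magnitude smaller than the likelihood-coding gap. It nearly vanished for the non-Gaussian priors they examined. The posterior-coding gap is therefore the bottleneck of the method, and their results leave open whether better priors or more contexts could remove it.

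Other work tests Bayesian models on neural data (Lengyel et al., 2024) or models adaptable priors in visual cortex (Meszéna et al., 2026). We know of no published bound on the posterior-coding gap over all designs. The closest result in spirit is Zamir's (1996) half-bit bound on the rate lost when a source encoder lacks side information, which concerns a different quantity. Our lower bounds use two established ideas: weak duality for entropic optimal transport (Csiszár, 1975; Peyré & Cuturi, 2019), and random constellations of prescribed density for the Gaussian channel (Poltyrev, 1994).

In this work we (1) determine the largest posterior-coding gap under Gaussian noise, up to an additive constant independent of the dimension; (2) extend the half-bit ceiling to noisy responses; (3) solve the design problem exactly for Gaussian priors and show that discrete priors do better; and (4) construct a noise model that reverses the asymmetry between the two gaps.

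## 2 Information gap

We use the definitions of Kuo and Walker (2026), allowing continuous observations and more than two contexts. Logarithms are natural, so one bit equals $\log 2$.

**Experimental paradigm.** A *design* consists of finitely many contexts $c\in\{1,\dots,K\}$, their frequencies $p(c)$, and arbitrary priors $p^c$ on $\mathbb R^d$. Each trial draws $c$, then $\theta\sim p^c$, then the observation
$$x=\theta+z,\qquad z\sim\mathcal N(0,I_d)\ \text{ independent of }(c,\theta).\tag{1}$$
Any fixed nonsingular noise covariance reduces to this case by a linear change of units. Eq. 1 is assumed unless we name another noise model.

Write $\nu=p^c(\cdot\mid x)$ for the posterior and $m$ for its mean. A population response $r$ is any possibly random function of $(c,x)$. Thus $\theta$ has law $\nu$ given $(c,x,r)$.

**Information gap for likelihood coding.** The response carries only the likelihood, so the best posterior decoder averages over contexts. The resulting gap is a conditional mutual information:
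$$\Delta_{\rm L}=\mathbb E\,D_{\rm KL}\big(\nu\,\|\,p(\cdot\mid x)\big)=I(c;\theta\mid x).$$

**Information gap for posterior coding.** A likelihood decoder maps $r$ to a nonnegative function $\ell(r,\cdot)$ without seeing $c$. Its output is multiplied by the true prior and normalized. Its cross-entropy exceeds that of the ideal observer by
$$\mathcal L(\ell)=\mathbb E\,D_{\rm KL}(\nu\,\|\,q),\qquad q(d\theta)\propto\ell(r,\theta)\,p^c(d\theta).$$
For an exact posterior code, $r=\nu$, the best posterior decoder has no excess loss. Hence
$$\Delta_{\rm P}=\inf_\ell\mathcal L(\ell)\qquad\text{with }r=\nu.\tag{2}$$
For two contexts and discrete observations, this is the minimization solved by Eqs. 3–5 of Kuo and Walker. We study
$$\Gamma_d=\sup\{\Delta_{\rm P}:\text{ all designs in dimension }d\}.$$

## 3 A ceiling on the posterior-coding information gap

The likelihood-coding gap has no ceiling, even for $d=1$. Take $K$ equally frequent contexts whose priors are point masses at $\varepsilon,2\varepsilon,\dots,K\varepsilon$. Then $\Delta_{\rm L}=H(c\mid x)\to\log K$ as $\varepsilon\to0$. The posterior-coding gap behaves differently.

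**Theorem 1.** *Under Gaussian sensory noise, for every $d\ge1$,*
$$\Gamma_d\le\frac d2\log2,\tag{3}$$
*and*
$$\frac{d-1}2\log2-\log(d+2)\ \le\ \Gamma_d\ \le\ \frac d2\log2-\log d+61.\tag{4}$$

Eq. 3 is proved in A.2, and the upper and lower bounds of Eq. 4 in A.3 and A.5. The constant 61 is not optimized.

**Why the ceiling exists.** One decoder achieves Eq. 3 for every design. It treats the posterior mean as if it were the observation and outputs $\ell(\theta)=e^{-|\theta-m|^2/2}$. This counts the prior twice, but under Gaussian noise the mistake costs at most half a bit per dimension on average.

Kuo and Walker explain the small gap by noting that an observation contributes only when another context can produce the same posterior. That cannot be the whole explanation. With continuous observations and Gaussian priors of equal variance, every observation has such a partner in every context, and Eq. 3 still holds.

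**Noisy responses.** Eq. 2 depends on exact coincidences between posteriors, which spiking noise blurs. The ceiling only requires an approximate readout of the posterior mean.

**Theorem 2.** *Assume Gaussian sensory noise, and let $\tau=\mathbb E|\theta-m|^2/d$. Let $r$ be any response admitting an estimate $\hat\theta(r)$ with $\mathbb E|\hat\theta-m|^2\le\delta^2d$, where $\delta\ge0$. Then*
$$\inf_\ell\mathcal L(\ell)\ \le\ d\log\big(\sqrt\tau+\sqrt{1-\tau}+2\delta\big)\ \le\ d\log\big(\sqrt2+2\delta\big).\tag{5}$$

No posterior decoder beats the ideal observer, so Eq. 5 bounds its advantage over the best likelihood decoder. The bound peaks at $\tau=1/2$. For Gaussian priors, this corresponds to a prior as wide as the sensory noise. The low-contrast design selected by Kuo and Walker, with widths of about $20^\circ$ and $25^\circ$, has $\tau\approx0.39$.

**Circular stimuli.** For von Mises noise, $p(x\mid\theta)\propto e^{\kappa\cos(x-\theta)}$, the same argument gives
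$$\Delta_{\rm P}\le\frac\kappa2+\log\frac{I_0(\kappa/2)}{I_0(\kappa)}\tag{6}$$
for every design, where $I_0$ is the modified Bessel function (see A.2). The right side is bounded in $\kappa$ and tends to half a bit as $\kappa\to\infty$.

## 4 Task optimization

### 4.1 Gaussian context priors

**Theorem 3.** *Assume Gaussian sensory noise. Over designs whose priors are all Gaussian, with arbitrary means, nonsingular covariances and number of contexts, the supremum of $\Delta_{\rm P}$ is $g_0d$, where*
$$g_0=\tfrac12\big[\sqrt2-1+\log(2\sqrt2-2)\big]\approx0.113\ \text{nat}\approx0.163\ \text{bit}.$$

The supremum is approached by priors as wide as the noise, with means on a fine, long grid (see A.6). By Theorem 1, Gaussian priors lose a factor approaching $3.07$ in high dimension.

### 4.2 Non-Gaussian context priors

Translates of a non-Gaussian prior need not share any posteriors. Exponential tilts of a common distribution always do, because shifting the observation undoes the tilt. We therefore use the following *codebook design*. Choose distinct stimuli $u_1,\dots,u_K$, assign one context to each, and set
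$$\Pr(c=i,\ \theta=u_j)\ \propto\ w_{ij}:=e^{-|u_i-u_j|^2/2}.\tag{7}$$
Each prior is a Gaussian bump restricted to the same finite set.

In this design, the center of the context and the stimulus are exchangeable given the posterior. Any weight that a likelihood decoder puts on a plausible stimulus therefore also lands on a plausible context center, where the prior amplifies it. Random points of density $d\,(2\pi)^{-d/2}$ give the lower bound in Eq. 4. A regular grid is enough to beat every Gaussian design.

**Theorem 4.** *Assume Gaussian sensory noise. For $d=1$ and all sufficiently large $K$, the codebook design $u_i=2i$ has $\Delta_{\rm P}>0.126$ nat, which exceeds $0.18$ bit. Its $d$-fold product shows that $\Gamma_d>0.126\,d>g_0d$ for every $d$.*

In experimental units, the stimuli are two noise standard deviations apart. The proof is in A.4.

### 4.3 Non-Gaussian sensory noise

Without an assumption on the noise, the asymmetry between the gaps can be reversed (see A.7).

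**Theorem 5.** *Every noise model $p(x\mid\theta)$ and every $K$-context design satisfy $\Delta_{\rm L}+\Delta_{\rm P}\le\log K$. As $K\to\infty$, there are noise models and $K$-context designs on finite sets with*
$$\Delta_{\rm P}\ge\log K-3\log\log K-O(1)\qquad\text{and}\qquad\Delta_{\rm L}\to0.$$

## 5 Discussion and conclusions

Under Gaussian sensory noise, the dimension of the stimulus limits the posterior-coding gap. Better priors and more contexts help, but cannot raise the gap above half a bit for a single feature. A gap of several bits requires varying several features together or changing the noise model. The likelihood-coding gap has no such limit, so the two hypotheses place different demands on an experiment.

**Scope and limitations.** Eq. 4 is sharp up to an additive constant, which matters in low dimension. For $d=1$ we show only that the optimum lies between $0.18$ and $0.5$ bit. Our constructions use many contexts. By Theorem 5, coming within a constant of $\Gamma_d$ requires at least order $2^{d/2}/d$ of them, so these designs mark what is possible in principle. Theorems 1–4 assume continuous observations, a fixed noise level, and a subject who has learned the priors. Finally, we bound this particular decoder comparison, and other statistics may separate the hypotheses more strongly.

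## A Technical appendices

### A.1 Two bounds on decoder performance

Both lemmas hold for any noise model.

**Lemma 1.** *Suppose a decoder produces $q(d\theta)\propto e^F\nu(d\theta)$, where $F=F(c,x,r,\theta)$ is integrable. Then $\mathcal L(\ell)\le\log\mathbb Ee^F-\mathbb EF$.*

*Proof.* We have $D_{\rm KL}(\nu\|q)=\log\int e^Fd\nu-\int Fd\nu$. Take expectations and apply Jensen's inequality, using that $\theta\sim\nu$ given $(c,x,r)$. ∎

Under Eq. 1 we may take $F=\log\ell(r,\theta)+\frac12|x-\theta|^2$ plus any function of $(c,x,r)$.

**Lemma 2.** *Suppose the priors have positive densities $p^c(\theta)$ with respect to a common measure, and each log-density is integrable under the marginal law of $\theta$. Let $y$ be a function of $(c,x)$ that determines $\nu$. Let $\theta^*$ be jointly distributed with $(c,y)$ and have law $\nu$ given $y$. Then*
$$\Delta_{\rm P}\ \ge\ \mathbb E\log p^c(\theta^*)-\mathbb E\log p^c(\theta)-I(c;\theta^*\mid y).\tag{8}$$

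*Proof.* Fix a decoder with finite loss and condition on $y$. Its prediction in context $c$ satisfies
$$\log(q_c/\nu)=f+\log p^c-\log Z_c,$$
where $Z_c$ is the normalizer and $f=\log(\ell/\nu)$ does not depend on $c$. Finite loss makes $f$ integrable under $\nu$ for almost every $y$.

Let $\gamma_c$ be the law of $\theta^*$ given $(c,y)$. It satisfies $\gamma_c\le\nu/p(c\mid y)$, so the integrals below are finite. From $D_{\rm KL}(\gamma_c\|q_c)\ge0$ we get $\int\log(q_c/\nu)\,d\gamma_c\le D_{\rm KL}(\gamma_c\|\nu)$. Therefore
$$D_{\rm KL}(\nu\|q_c)\ \ge\ \int(f+\log p^c)\,d(\gamma_c-\nu)-D_{\rm KL}(\gamma_c\|\nu).$$
Average over $c$ given $y$. The $f$ term cancels because $\sum_cp(c\mid y)\gamma_c=\nu$. Averaging over $y$ gives Eq. 8. ∎

The right side of Eq. 8 adds over independent copies of $(c,\theta,y,\theta^*)$. A one-dimensional bound obtained from Lemma 2 is therefore multiplied by $d$ for the $d$-fold product design.

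### A.2 The half-bit ceiling: Theorem 2 and Eqs. 3 and 6

Since $x-m=\mathbb E[z\mid c,x]$, both $x-m$ and $\theta-m$ are square integrable, and they are orthogonal. Hence $\mathbb E|x-m|^2=(1-\tau)d$.

Assume $\delta>0$; the case $\delta=0$ follows by taking a limit. Put $a=\sqrt\tau+\delta$ and $b=\sqrt{1-\tau}+\delta$. The triangle inequality in $L^2$ gives
$$\mathbb E|\theta-\hat\theta|^2\le a^2d,\qquad\mathbb E|x-\hat\theta|^2\le b^2d.$$
Use the decoder $\ell=\exp\big(-|\theta-\hat\theta|^2/(2a(a+b))\big)$, and apply Lemma 1 with
$$F=\frac{|z|^2}2-\frac1{2(a+b)}\left(\frac{|\theta-\hat\theta|^2}a+\frac{|x-\hat\theta|^2}b\right).$$
The two moment bounds give $\mathbb EF\ge0$. By the Cauchy–Schwarz and triangle inequalities, the expression in parentheses is at least $|z|^2/(a+b)$. Thus
$$\mathbb Ee^F\le\mathbb E\exp\left(\tfrac12\big(1-(a+b)^{-2}\big)|z|^2\right)=(a+b)^d.$$
Together with $\sqrt\tau+\sqrt{1-\tau}\le\sqrt2$, this proves Theorem 2. Taking $\hat\theta=m$ gives Eq. 3. ∎

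For the fixed decoder $\ell=e^{-|\theta-m|^2/2}$ we can use
$$F_0=-\langle x-m,\theta-m\rangle=\tfrac14|x-\theta|^2-\tfrac14|x+\theta-2m|^2.\tag{9}$$
Here $\mathbb EF_0=0$, so $\mathcal L(\ell)\le\log\mathbb Ee^{|x-\theta|^2/4}=\frac d2\log2$.

For von Mises noise, identify each angle $t$ with $\sqrt\kappa(\cos t,\sin t)\in\mathbb R^2$, and let $m$ be the posterior mean in the plane. The likelihood is again proportional to $e^{-|x-\theta|^2/2}$, so Eq. 9 applies. Now $\mathbb Ee^{|x-\theta|^2/4}=e^{\kappa/2}I_0(\kappa/2)/I_0(\kappa)$, which proves Eq. 6.

### A.3 The logarithmic correction: upper bound in Eq. 4

The bound from Eq. 9 is nearly tight only if the posterior often has appreciable mass in a small ball. We improve the decoder by giving that ball extra weight.

**The decoder.** Set $R=\sqrt d/10$ and $\beta=R^2/4=d/400$. Let $M(\nu)$ be the supremum of the $\nu$-mass of open balls of radius $R$. Rational centers give the same supremum. Let $o(\nu)$ be the first rational center, in a fixed enumeration, whose ball has mass at least $M/2$. Define the events
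$$A=\{M\ge2/d,\ |\theta-o|<R\},\qquad B=\{M\ge2/d,\ |x-o|>12R\}.$$
The decoder $\ell=\exp(-\frac12|\theta-m|^2+\beta\mathbf 1_A)$ depends only on $(\nu,\theta)$. The event $B$ depends only on $(c,x)$. We may therefore apply Lemma 1 with
$$F=F_0+\beta(\mathbf 1_A-\mathbf 1_B).$$

The Chernoff bound $\exp(-\frac d2(t-1-\log t))$ for the tails of $\chi^2_d/d$ gives
$$\Pr(\chi^2_d\ge1.21d)\le e^{-2\beta},\qquad\Pr(\chi^2_d\le0.845d)\le e^{-2\beta},\tag{10}$$
since the two exponents exceed $0.009d$ and $0.006d$.

**The mean of $F$.** Write $p=\Pr(A)$. On $B$ we have $\Pr(A\mid c,x)\ge1/d$. On $A\cap B$ we have $|z|>11R$. Thus $\Pr(B)\le d\Pr(A\cap B)\le de^{-2\beta}$, and
$$\mathbb EF\ \ge\ \beta p-400\beta^2e^{-2\beta}\ \ge\ \beta p-400e^{-2}.\tag{11}$$

**The exponential moment of $F_0$.** Multiplying the density of $z$ by $e^{|z|^2/4}$ gives $2^{d/2}$ times the density of $z+z'$, where $z'$ is an independent standard Gaussian. Write $m_c(\cdot)$ for the posterior mean as a function of the observation. By Eq. 9,
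$$\mathbb Ee^{F_0}=2^{d/2}\,\mathbb E\exp\left(-\tfrac14\big|\theta+x+z'-2m_c(x+z')\big|^2\right).$$
Given $(c,x,z')$, the stimulus still has law $\nu$, and the point $2m_c(x+z')-x-z'$ is fixed. The conditional expectation is therefore at most $M+e^{-\beta}$. The definition of $A$ gives $\mathbb EM\le2p+2/d$. Hence
$$\mathbb Ee^{F_0}\le2^{d/2}\big(2p+2/d+e^{-\beta}\big).$$

**The cost of the extra weight.** Outside $A\setminus B$ we have $F\le F_0$. On $A\setminus B$ we have $|z|<13R$ and $F\le\beta+|z|^2/4$. The same change of measure and Eq. 10 give
$$\mathbb E\big[e^F\mathbf 1_{A\setminus B}\big]\le e^\beta\,2^{d/2}\Pr(2\chi_d^2\le1.69d)\le2^{d/2}e^{-\beta}.$$
Since $\beta/d+\beta e^{-\beta}<1$, we obtain
$$\mathbb Ee^F\le2^{d/2}\cdot2\big(p+1/d+e^{-\beta}\big)\le2^{d/2}\,\frac2\beta(1+\beta p)\le2^{d/2}\,\frac{800}d\,e^{\beta p}.$$
Lemma 1 and Eq. 11 now give
$$\mathcal L(\ell)\le\frac d2\log2-\log d+\log800+400e^{-2}<\frac d2\log2-\log d+61.\qquad∎$$

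### A.4 Codebook designs and Theorem 4

For the design in Eq. 7, define
$$\Theta(y)=\sum_ke^{-|u_k-y|^2},\qquad g_{ij}=\frac{|u_i-u_j|^2-d}4-\mathbb E_z\log\Theta\Big(\frac{u_i+u_j+z}2\Big).$$
Let $h$ denote the binary entropy.

**Lemma 3.** *For every $\alpha\in[0,1]$,*
$$\Delta_{\rm P}\ \ge\ \frac{\sum_ig_{ii}+\sum_{i\ne j}w_{ij}\big[(1-\alpha)g_{ij}+h(\alpha)\big]}{\sum_{i,j}w_{ij}}.\tag{12}$$

*Proof.* Let $i$ be the context, $u_j$ the stimulus, and $y=(u_i+x)/2$. By the parallelogram identity, the joint density of $(i,j,y)$ is proportional to
$$w_{ij}\,e^{-|2y-u_i-u_j|^2/2}=e^{-|u_i-y|^2}e^{-|u_j-y|^2}.$$
So the posterior is $\nu_k=e^{-|u_k-y|^2}/\Theta(y)$, and $i,j$ are independent draws from $\nu$ given $y$. Since $y-u_j=(u_i-u_j+z)/2$, we also have
$$g_{ij}=\mathbb E\big[\log(\nu_j/w_{ij})\mid i,j\big].$$

Using an independent coin, let $\theta^*=u_i$ with probability $1-\alpha$ and $\theta^*=u_j$ otherwise. Then $\theta^*$ has law $\nu$ given $y$. With $T=1-\alpha\mathbf 1\{i\ne j\}$, and because $w_{ii}=1$,
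$$\mathbb E\log p^c(\theta^*)-\mathbb E\log p^c(\theta)=-\mathbb E[T\log w_{ij}].$$

Put $t_k=\nu_k+(1-\nu_k)(1-\alpha)$. At a fixed $y$, the mutual information between $c$ and $\theta^*$ is
$$\sum_k\nu_k\big[t_k\log(t_k/\nu_k)+(1-\nu_k)\,\alpha\log\alpha\big].$$
Convexity gives $t_k\log t_k\le(1-\nu_k)(1-\alpha)\log(1-\alpha)$. Also $\sum_k\nu_kt_k\log\nu_k=\mathbb E[T\log\nu_j\mid y]$. Therefore
$$I(c;\theta^*\mid y)\le-\mathbb E[T\log\nu_j]-h(\alpha)\Pr(i\ne j).$$
Lemma 2 yields Eq. 12. ∎

**Proof of Theorem 4.** Take $d=1$ and $u_i=2i$. A Gaussian integral gives $\mathbb Ee^{-(t-z/2)^2}=\sqrt{2/3}\,e^{-2t^2/3}$. Consequently
$$\mathbb E\,\Theta(i+j+z/2)\ \le\ \sqrt{2/3}\sum_{t\equiv i+j\ (\mathrm{mod}\ 2)}e^{-2t^2/3}\ <\ \begin{cases}0.931,&i+j\text{ even},\\0.843,&i+j\text{ odd}.\end{cases}$$
Jensen's inequality gives
$$g_{ii}\ge-\tfrac14-\log0.931>-0.179,\qquad g_{i,i\pm1}\ge\tfrac34-\log0.843>0.92,$$
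and $g_{ij}\ge15/4$ when $|i-j|\ge2$. As $K\to\infty$, the weight of the diagonal satisfies
$$K\Big/\sum_{i,j}w_{ij}\ \to\ 1\Big/\sum_{k\in\mathbb Z}e^{-2k^2}<0.7866.$$
Choose $\alpha=0.3$, so that $h(\alpha)>0.61$. For large $K$, Lemma 3 gives
$$\Delta_{\rm P}\ge0.2134\,(0.7\cdot0.92+0.61)-0.7866\cdot0.179>0.126.$$
The product statement follows from the remark after Lemma 2. ∎

### A.5 Random codebooks: lower bound in Eq. 4

Draw $u_1,\dots,u_K$ independently and uniformly from $[0,L]^d$, with
$$K-1=\lfloor d\,(2\pi)^{-d/2}L^d\rfloor.$$
The points are almost surely distinct. Lemma 3 with $\alpha=0$ gives $\Delta_{\rm P}\ge N/W$, where $N=\sum_{i,j}w_{ij}g_{ij}$ and $W=\sum_{i,j}w_{ij}$. Some codebook has $N/W\ge\mathbb EN/\mathbb EW$. We bound this ratio as $L\to\infty$ with $d$ fixed.

Condition on $u_i,u_j,z$. Each other point contributes at most $\pi^{d/2}L^{-d}$ to $\Theta$ in expectation. Together they contribute at most
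$$\eta:=d\,2^{-d/2}.$$

**Diagonal terms.** Apply Jensen's inequality first to the other points and then to $z$:
$$\mathbb Eg_{ii}\ge-\frac d4-\mathbb E\log\big(e^{-|z|^2/4}+\eta\big)=-\mathbb E\log\big(1+\eta e^{|z|^2/4}\big)\ge-\log(1+d).$$

**Off-diagonal terms.** In the same way, $\mathbb E[g_{ij}\mid u_i,u_j]\ge G(u_i-u_j)$ for $i\ne j$, where
$$G(\xi)=\frac{|\xi|^2-d}4-\mathbb E_z\log\big(e^{-|\xi+z|^2/4}+e^{-|\xi-z|^2/4}+\eta\big).$$
The logarithm is bounded, so $G$ grows at most quadratically.

The difference $u_i-u_j$ has density $L^{-d}\prod_k(1-|\xi_k|/L)_+$. For any $\phi$ of at most quadratic growth, dominated convergence gives
$$\frac1K\,\mathbb E\sum_{i\ne j}w_{ij}\,\phi(u_i-u_j)\ \longrightarrow\ d\;\mathbb E\phi(\xi),\qquad\xi\sim\mathcal N(0,I_d).$$
For this $\xi$, independent of $z$, we have $\mathbb E|\xi|^2=d$ and $\mathbb Ee^{-|\xi\pm z|^2/4}=2^{-d/2}$. Jensen's inequality then gives
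$$\mathbb EG(\xi)\ge\frac d2\log2-\log(d+2).$$

**Combining the terms.** Taking $\phi=1$ and $\phi=G$, we obtain
$$\Gamma_d\ \ge\ \frac{d\big[\frac d2\log2-\log(d+2)\big]-\log(d+1)}{d+1}\ \ge\ \frac{d-1}2\log2-\log(d+2).$$
This completes the proof of Theorem 1. ∎

### A.6 Gaussian context priors: Theorem 3

**Upper bound.** A prior with covariance $\Sigma_c$ gives $\nu=\mathcal N(m,S)$, where $S=(I+\Sigma_c^{-1})^{-1}$. Both $m$ and $S$ can be read from $\nu$. For $0<t<1$, use
$$\log\ell=-\tfrac12|\theta-m|^2-\tfrac12(t^{-1}-1)(\theta-m)^\top S^{-1}(\theta-m).$$
Then $q=\mathcal N\big(m-tS(x-m),\,tS\big)$, and
$$D_{\rm KL}(\nu\|q)=\frac d2\big(\log t+t^{-1}-1\big)+\frac t2(x-m)^\top S(x-m).$$
Given $c$, the vector $x-m$ is centered with covariance $I-S$. Since $\operatorname{tr}S(I-S)\le d/4$,
$$\Delta_{\rm P}\le\frac d2\big(\log t+t^{-1}+t/4-1\big).$$
At $t=2\sqrt2-2$ we have $t^{-1}+t/4=\sqrt2$, and the bound equals $g_0d$.

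**Lower bound.** By the remark after Lemma 2, it suffices to treat $d=1$. Use priors $\mathcal N(\mu,1)$, with $\mu$ uniform on $\{k/n:k\in\mathbb Z,\ |k|\le n^2\}$. For $y=(\mu+x)/2$, the posterior is $\mathcal N(y,\frac12)$. The event $E_n=\{|y|\le n-\sqrt n\}$ has probability tending to one.

Given $y$, the variable $U=\mu-y$ has weights proportional to $e^{-U^2}$ on a shifted grid. Along any sequence of values $|y_n|\le n-\sqrt n$, Riemann sums show that its law converges to $\mathcal N(0,\frac12)$, together with its second moment. The quantile coupling therefore supplies $U'$, with law $\mathcal N(0,\frac12)$ given $y$, such that $\mathbb E[(U-U')^2\mid y]\to0$ uniformly on $E_n$.

On $E_n$, set
$$\theta^*=y+\rho U'+\sqrt{1-\rho^2}\,U'',$$
where $\rho=\sqrt2-1$ and $U''\sim\mathcal N(0,\frac12)$ is independent of everything else. Off $E_n$, set $\theta^*=\theta$, which contributes zero to Eq. 8.

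At a fixed $y$ in $E_n$, the difference of expected log-priors is $\operatorname{Cov}(\mu,\theta^*\mid y)=\rho/2+o(1)$. By data processing through $U'$, the mutual information is at most $-\frac12\log(1-\rho^2)$. Lemma 2 gives
$$\liminf_{n\to\infty}\Delta_{\rm P}\ge\tfrac12\big[\rho+\log(1-\rho^2)\big]=g_0.\qquad∎$$

### A.7 Non-Gaussian sensory noise: Theorem 5

**The sum of the gaps.** Let $\bar p=\sum_cp(c)p^c$ and use $\ell=d\nu/d\bar p$. Then $q\propto p(c\mid\theta)\,\nu$. Lemma 1 with $F=\log p(c\mid\theta)\le0$ gives $\Delta_{\rm P}\le H(c\mid\theta)$. Since $c\to\theta\to x$ is a Markov chain, $\Delta_{\rm L}=H(c\mid x)-H(c\mid\theta)$. The sum is at most $H(c\mid x)\le\log K$.

**The construction.** For large $K$, put $k=\lceil\log K\rceil$, $n=k^2$ and $\Lambda=K/k$. Contexts are uniform on $\{1,\dots,K\}$, stimuli lie in the same set, and observations are its $n$-element subsets. Set
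$$p^c(\theta)\propto\Lambda^{\mathbf 1\{\theta=c\}},\qquad p(x\mid\theta)\propto\Lambda^{\mathbf 1\{\theta\in x\}}.$$
Counting and symmetry give
$$\Pr(\theta=c)\le\frac1k,\qquad\Pr(\theta\notin x\mid c,\theta)=\frac{K-n}{K-n+n\Lambda}\le\frac1k,\qquad\Pr(c\in x)\le\frac1k+\frac n{K-1}.$$

**Posterior coding.** Let $y$ be the multiset obtained by adding $c$ to $x$. It determines $\nu$, which is proportional to $\Lambda$ raised to the multiplicity of $\theta$ in $y$. When $y$ has no repeated element, $c$ is conditionally uniform on $y$, and $\nu$ is constant on $y$.

Set $\theta^*=c$ if $c\notin x$ and $\theta\in y$, and $\theta^*=\theta$ otherwise. Since $c$ and $\theta$ are independent given $y$, the law of $\theta^*$ given $y$ is $\nu$. The log-prior increases by $\log\Lambda$ on $\{c\notin x,\ \theta\in x\}$ and is otherwise unchanged. Also $I(c;\theta^*\mid y)\le H(c\mid y)\le\log(n+1)$. Lemma 2 gives
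$$\Delta_{\rm P}\ge\Big(1-\frac2k-\frac n{K-1}\Big)\log\frac Kk-\log(k^2+1)=\log K-3\log\log K-O(1).$$

**Likelihood coding.** We have $\Delta_{\rm L}=\mathbb E\log\big(p(c\mid\theta)/p(c\mid x)\big)$. With $Z=\Lambda+K-1$,
$$p(c\mid\theta)=\Lambda^{\mathbf 1\{c=\theta\}}/Z,\qquad p(c\mid x)\ge1/Z.$$
Given $x$ alone, each element of $x$ is the stimulus with probability $\Lambda/(n\Lambda+K-n)\ge1/(2n)$. Hence $p(c\mid x)\ge\Lambda/(2nZ)$ when $c\in x$.

The log-ratio is thus at most $0$ when $c\ne\theta$, at most $\log(2n)$ when $c=\theta\in x$, and at most $\log\Lambda\le k$ when $c=\theta\notin x$. The last two events have probabilities at most $1/k$ and $1/k^2$. Therefore
$$\Delta_{\rm L}\le\frac{\log(2k^2)+1}k\to0.\qquad∎$$
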